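\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\any}{\mathrm{any}}
\newcommand{\flip}{\mathrm{flip}}
\newcommand{\guard}{\mathrm{guard}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A Satisfiability Trichotomy for Non-Clausal DAGs\\ in Three-Valued Logics with Constants}
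\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial non-clausal classes in many-valued logic are usually found one at a time. In two-valued logic, by contrast, Lewis showed that every finite set of connectives has a satisfiability problem that is polynomial or NP-complete. We ask what becomes of this classification with three truth-values.

Firstly, we define a three-valued logic $\Q$ whose satisfiability problem is solvable in time $n^{O(\log n)}$ and is at least as hard as finding a multicoloured independent set of logarithmic size. Both facts are unconditional, and they hold for formulas given as trees or as DAGs.

Secondly, we prove a trichotomy for \emph{every} three-valued logic with truth constants and finitely many connectives, formulas being given as DAGs. Satisfiability is polynomial, or NP-complete, or has the same upper bound and hardness as for $\Q$.

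Thirdly, unless 3-SAT with $m$ clauses can be decided in time $2^{O(\sqrt m)}$, these cases are mutually exclusive. Under this hypothesis, three is the least number of truth-values for which the P versus NP-complete dichotomy fails.

\medskip
\noindent{\bf Field:} \emph{Complexity of Many-Valued Automated Reasoning.}
\end{abstract}

\section{Introduction}

A non-clausal (NC) formula may nest its connectives arbitrarily. Imaz \cite{Imaz} lifted the regular Horn clauses of many-valued logic to a polynomial NC class, for formulas represented by trees or by directed acyclic graphs (DAGs). He proposed to search for polynomial NC classes in further logics, including three-valued \L ukasiewicz logic.

Behind such a search lies a classification problem. Its most basic form is to fix some connectives and ask how hard it is to decide satisfiability of the formulas built from them. With two truth-values the answer is always ``polynomial'' or ``NP-complete'' \cite{Lewis,RW}. The proof goes through Post's countable list of the composition-closed sets of Boolean functions. With three truth-values there are uncountably many such sets, and no comparable list is available.

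For clause-like input the dichotomy survives nonetheless: it holds for constraint satisfaction over three values \cite{Bulatov3} and over every finite domain \cite{Bulatov,Zhuk}. Idziak and Krzaczkowski \cite[Problems 5 and 6]{IK} asked for a characterization of the polynomial cases, and for a dichotomy, when the question is whether a many-valued circuit with constants can output a given value. We settle the dichotomy question for three values, under the hypothesis on 3-SAT stated below.

Our first contribution is a three-valued logic $\Q$ with three connectives besides the constants. It can conjoin a set of negative Horn clauses with one parity of positive clauses. This suffices to express the multicoloured independent set problem with logarithmically many colours, LIS for short. Yet every satisfiable formula of $\Q$ of size $n$ has a model in which only $O(\log n)$ propositions are non-zero.

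Our second and main contribution (Theorem~\ref{th:main}) is that nothing else can happen. For any three-valued logic with truth constants and finitely many connectives, satisfiability of DAGs is

\medskip
1. \ polynomial, or

2. \ solvable in time $n^{O(\log n)}$ and LIS-hard, or

3. \ NP-complete.

\medskip\noindent
No order, lattice structure or other condition is imposed on the truth tables. The proof also locates the second case: it arises only in logics that define variants of the three connectives of $\Q$.

Our third contribution draws the consequences. Unless 3-SAT with $m$ clauses is decidable in time $2^{O(\sqrt m)}$, the problems in the second case are neither polynomial nor NP-hard. Under this hypothesis Lewis's dichotomy already fails for a constant-free fragment of three-valued \L ukasiewicz logic, for trees as well as for DAGs.

Section~\ref{sec:back} gives background. Section~\ref{sec:Q} defines and analyses $\Q$. Section~\ref{sec:tools} states the trichotomy and the general tools, and Sections~\ref{sec:simple} and~\ref{sec:cong} prove it. Sections~\ref{sec:related} to~\ref{sec:concl} contain related work, future work and the conclusion. Three auxiliary proofs are in the Appendix.

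\section{Many-Valued Non-Clausal Formulas}\label{sec:back}

\begin{definition}
A \emph{logic} $\M=(\T,\Omega,D)$ consists of a finite set $\T$ of truth-values, a finite set $\Omega$ of connectives, which are operations on $\T$, and a set $D\subseteq\T$ of designated values. It \emph{has constants} if every truth-value is a nullary connective.
\end{definition}

\begin{definition}
A \emph{formula} is a rooted DAG in which each node is a proposition or a connective applied to an ordered list of children. Its size is its number of nodes. An \emph{interpretation} $w$ assigns truth-values to the propositions, and thereby a value $\varphi(w)$ to a formula $\varphi$. It is a \emph{model} if $\varphi(w)\in D$. The problem of deciding whether a formula has a model is $\SAT(\M)$. A function on $\T$ is \emph{definable} if some formula computes it.
\end{definition}

\noindent{\bf Remark.} Any fixed definable function can be used as an extra connective, since expanding it multiplies the size of a DAG by a constant. With constants, fixing arguments of a definable function gives a definable function. We write $\bar a$ for the interpretation assigning $a$ to all propositions. Reductions are polynomial-time many-one unless stated otherwise.

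\medskip
We use four known theorems. A \emph{clone} is a set of operations that contains the projections and is closed under composition.

\begin{theorem}[Post \cite{Post}]\label{th:post}
Exactly seven Boolean clones contain both constants. Together with the constants, they are generated by: nothing ($\cl I$); $\neg$ ($\cl U$); $\vee$ ($\cl{Or}$); $\wedge$ ($\cl{And}$); $\oplus$ ($\cl{Aff}$, the affine functions); $\wedge,\vee$ ($\cl{Mon}$, the monotone functions); and $\wedge,\neg$ ($\cl{All}$).
\end{theorem}

The \emph{Schaefer operations} are $\wedge$, $\vee$, ternary majority and $x\oplus y\oplus z$. They act on tuples coordinatewise.

\begin{theorem}[Schaefer \cite{Schaefer}]\label{th:schaefer}
Satisfiability of conjunctions of Boolean constraints of bounded arity, all closed under the same Schaefer operation, is polynomial. If no Schaefer operation preserves all relations in a given set, then satisfiability of conjunctions over some finite subset, with constants allowed as arguments, is NP-complete.
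\end{theorem}

\begin{theorem}[P\'alfy \cite{Palfy}, three-element case]\label{th:palfy}
Suppose that in a three-valued logic with constants every non-constant unary definable function is a permutation. Then either every definable function depends on at most one argument, or every definable function is affine over $\mathbb Z_3$.
\end{theorem}

An operation of arity at least two is \emph{cyclic} if it is invariant under cyclic shifts of its arguments.

\begin{theorem}[Bulatov \cite{Bulatov}, Zhuk \cite{Zhuk}, with Barto and Kozik \cite{BK}]\label{th:csp}
Let $\Gamma$ be a finite set of relations on a finite set $A$. If a cyclic operation preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is polynomial. If $p>|A|$ is prime and no $p$-ary cyclic operation preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is NP-complete.
\end{theorem}

Our yardstick for intermediate complexity is a multicoloured form of the logarithmic clique problem of \cite{PY}.

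\begin{definition}
An instance of LIS is a graph on $r$ vertices, partitioned into non-empty classes $V_1,\dots,V_\ell$ with $1\le\ell\le\log_2 r$. The question is whether some independent set meets every class.
\end{definition}

\begin{proposition}\label{pr:lis}
Let $\Pi$ be an LIS-hard problem that is solvable in time $n^{O(\log n)}$.
\begin{enumerate}
\item[(i)] If $\Pi$ is polynomial, or NP-hard even under Turing reductions, then 3-SAT with $m$ clauses is solvable in time $2^{O(\sqrt m)}$.
\item[(ii)] If $\Pi$ is solvable in time $2^{O((\log n)^{2-\varepsilon})}$ with $0<\varepsilon\le1$, then 3-SAT is solvable in time $2^{O(m^{1-\varepsilon/2})}$.
\end{enumerate}
\end{proposition}

\begin{proof} This is a standard grouping argument; see the Appendix. \end{proof}

\section{Defining the Logic $\Q$}\label{sec:Q}

For $x\in\{0,1,2\}$, the \emph{bit} $b(x)$ is $1$ if $x=2$ and $0$ otherwise. Similarly $v(x)$ is $1$ if $x=1$ and $0$ otherwise.

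\begin{definition}
The logic $\Q$ has truth-values $0,1,2$, designated set $\{1\}$, the three constants, and the connectives
\[
\any(x,y)=2\,\bigl(b(x)\vee b(y)\bigr),\qquad \flip(s,y)=v(s)\oplus b(y),
\]
\[
\guard(s,x,y)=v(s)\wedge\bigl(\neg b(x)\vee\neg b(y)\bigr).
\]
\end{definition}

\begin{example}\label{ex:Q}
Let $\psi=\any(X,X')$. The formula
\[
\guard\bigl(\,\flip(\flip(\flip(0,\psi),Y),\any(\psi,Y)),\ X,\ Y\bigr)
\]
has value $1$ iff $(b(X)\vee b(X'))\wedge b(Y)\wedge(\neg b(X)\vee\neg b(Y))$. Indeed $p\oplus q\oplus(p\vee q)=p\wedge q$. \qed
\end{example}

The example conjoins two positive clauses with three flips. In the same way $\ell$ clauses can be conjoined with $2^\ell-1$ flips. The next lemma shows that an exponential cost is unavoidable. A \emph{negative $k$-CNF} is a conjunction of clauses, each consisting of at most $k$ negated Boolean variables. Empty clauses and the empty conjunction are allowed.

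\begin{lemma}\label{le:small}
Let $F=H_1\oplus\dots\oplus H_s$, where the $H_i$ are negative $k$-CNFs and $k\ge1$. Every minimal vector $x$ with $F(x)=1$ has at most $4k(\lceil\log_2s\rceil+1)$ ones.
\end{lemma}

\begin{proof}
Let $x$ have $q$ ones. Set the other variables to $0$, and replace each of the remaining $q$ variables $x_j$ by $\neg z_j$. By minimality, $F$ becomes $\prod_j(1\oplus z_j)$. This polynomial over $\mathbb Z_2$ has $\binom qt$ monomials of degree $t$. Each $H_i$ becomes a $k$-CNF with positive literals only.

We claim that the multilinear polynomial of a positive $k$-CNF $H$ has at most $(2k)^t$ monomials of degree $t$. This is clear if $t=0$ or $H$ is constant. Otherwise take a clause of $H$. Since $H$ vanishes when the variables of this clause are $0$, every monomial contains one of them. The monomials containing $z_j$ are those of $z_j\cdot(H|_{z_j=1}\oplus H|_{z_j=0})$. Both restrictions are positive $k$-CNFs, so by induction there are at most $2(2k)^{t-1}$ such monomials of degree $t$. The claim follows.

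Put $t=\lceil\log_2s\rceil+1$. If $q<t$ we are done. Otherwise $(q/t)^t\le\binom qt\le s(2k)^t\le(4k)^t$, so $q\le4kt$.
\end{proof}

\begin{theorem}\label{th:Q}
Every satisfiable formula of $\Q$ of size $n$ has a model with $O(\log n)$ non-zero propositions, so $\SAT(\Q)$ is solvable in time $n^{O(\log n)}$. Moreover $\SAT(\Q)$ is LIS-hard, even for trees without constants.
\end{theorem}

\begin{proof}
The bit of every node is a constant or a disjunction of bits of propositions. From the root of $\varphi$, follow first arguments through $\flip$ and $\guard$ nodes until a node $u$ of another kind is reached. If $u$ is a proposition, replace it everywhere by its value in some model. Now $v(u)$ is constant.

For a node $g$ on this path, let $H_g$ be the conjunction of the conditions $\neg b(x)\vee\neg b(y)$ of the guards above $g$. By distributivity $H_g$ is a negative $2$-CNF in the bits of the propositions. If $y_g$ denotes the second child of a $\flip$ node $g$, then
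\[
v(\varphi)=H_u\cdot v(u)\ \oplus\bigoplus_{g\ \text{a flip on the path}}H_g\cdot b(y_g).
\]
Each $1\oplus b(y_g)$ is a negative $1$-CNF. So $v(\varphi)$ is a parity of at most $2n+1$ negative $2$-CNFs. Lemma~\ref{le:small} gives a satisfying bit vector with $O(\log n)$ ones. Assign $2$ to these propositions and $0$ to the rest.

For hardness, take one proposition per vertex of an LIS instance. Start from $\any(X,X)$ for some proposition $X$; this has $v=0$. For each non-empty $J\subseteq\{1,\dots,\ell\}$, apply a flip whose second child is the $\any$ of all vertices in $\bigcup_{j\in J}V_j$. If the vertices with value $2$ meet exactly $h$ classes, then $2^\ell-2^{\ell-h}$ of the flips act. This number is odd iff $h=\ell$. Finally apply one guard per edge. The resulting tree has size $O(r^2)$, and it has value $1$ iff the vertices with value $2$ form an independent set meeting every class.
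\end{proof}

\begin{corollary}\label{co:luk}
Unless 3-SAT is solvable in time $2^{O(\sqrt m)}$, there are three connectives definable in three-valued \L ukasiewicz logic whose satisfiability problem is neither polynomial nor NP-hard. This holds for trees and for DAGs.
\end{corollary}

\begin{proof}
Rename $2$ as $\frac12$. The connectives $\any,\flip,\guard$ map arguments in $\{0,1\}$ into $\{0,1\}$, which is the criterion for definability in that logic \cite{McN}. Apply Theorem~\ref{th:Q} and Proposition~\ref{pr:lis}.
\end{proof}

\section{Relating Connectives to Complexity}\label{sec:tools}

\begin{theorem}[Trichotomy]\label{th:main}
Let $\M$ be a three-valued logic with constants. For formulas given as DAGs, one of the following holds:
\begin{enumerate}
\item $\SAT(\M)$ is polynomial;
\item $\SAT(\M)$ is LIS-hard and solvable in time $n^{O(\log n)}$;
\item $\SAT(\M)$ is NP-complete.
\end{enumerate}
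Unless 3-SAT with $m$ clauses is solvable in time $2^{O(\sqrt m)}$, exactly one of them holds.
\end{theorem}

The last sentence follows from Proposition~\ref{pr:lis}. Since $D$ is arbitrary, replacing it by its complement classifies non-validity as well. Membership in NP is always clear.

We begin with two general tools. A \emph{conjunction for $D$} is a definable binary function $f$ such that $f(x,y)\in D$ iff $x\in D$ and $y\in D$.

\begin{lemma}\label{le:conj}
If a logic $\M=(\T,\Omega,D)$ has a conjunction for $D$, then $\SAT(\M)$ is polynomial or NP-complete.
\end{lemma}

\begin{lemma}\label{le:poly}
Let $\Psi$ be a conjunction of Boolean constraints of bounded arity, all closed under the same Schaefer operation, and let $F$ be a polynomial of bounded degree over $\mathbb Z_2$. One can decide in polynomial time whether $F=1$ at some solution of $\Psi$.
\end{lemma}

\begin{proof}[Proofs] See the Appendix. \end{proof}

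From now on $\M$ is three-valued and has constants. A \emph{pair} is a two-element subset of $\T$.

\begin{definition}
$\M$ is \emph{reduced} if, for every pair, some unary definable function sends exactly one of its elements into $D$. A pair $N$ is \emph{exposed} if it is the range of a unary definable function. The Boolean clone $\Cl(N)$ consists of the restrictions to $N$ of the definable functions that preserve $N$. A \emph{congruence} is a partition of $\T$ into a pair and a singleton such that the class of the value of each connective depends only on the classes of its arguments.
\end{definition}

Changing one argument at a time shows that a pair is a class of a congruence iff no unary definable function maps it onto a different pair.

\begin{lemma}\label{le:reduced}
(i) If $\M$ is not reduced, then $\SAT(\M)$ is polynomial or NP-complete. (ii) If $\M$ is reduced and $\Cl(N)=\cl{All}$ for an exposed pair $N$, then $\SAT(\M)$ is NP-complete.
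\end{lemma}

\begin{proof}
(i) Identify $a$ and $a'$ whenever $p(a)\in D\Leftrightarrow p(a')\in D$ for all unary definable $p$. The connectives and $D$ respect this equivalence. The quotient is a logic with constants, at most two values and the same satisfiable formulas. If $D$ is empty or all of $\T$, the problem is trivial. Otherwise, by Theorem~\ref{th:post}, its connectives are all monotone, all affine, or functionally complete. The first two cases are polynomial and the last is NP-complete.

(ii) Send each proposition into $N$ by a function with range $N$. We can then simulate any Boolean formula, or its negation, with values in $N$. At the root apply a unary function that sends exactly one element of $N$ into $D$.
\end{proof}

We therefore assume that $\M$ is reduced. We shall also use that satisfiability of $\alpha\wedge\neg\alpha'$ is NP-hard for monotone Boolean formulas $\alpha,\alpha'$. To see this, obtain $\alpha$ from a CNF by replacing each literal $\neg z$ with a new variable $z'$, and put $\alpha'=\bigvee_z(z\wedge z')$.

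\section{Logics without a Congruence}\label{sec:simple}

In this section $\M$ has no congruence. We show that $\SAT(\M)$ is polynomial or NP-complete.

If no pair is exposed, Theorem~\ref{th:palfy} applies. Every satisfiable formula then has a model with at most one non-zero proposition, and $\SAT(\M)$ is polynomial. So we fix an exposed pair $N=\{\mathsf f,\mathsf t\}$.

\begin{lemma}\label{le:pairs}
At least two pairs are exposed. Every pair is mapped onto any given exposed pair $N'$ by a unary definable function with range $N'$.
\end{lemma}

\begin{proof}
As there is no congruence, every pair has at least two pairs, itself included, among its images under unary definable functions. A pair that is an image of an exposed pair is exposed. A function with range $N'$ is injective on two of the three pairs, hence on some image of any given pair.
\end{proof}

In particular, the definable functions $\T\to N$ separate the truth-values. By Lemma~\ref{le:reduced} and Theorem~\ref{th:post}, two cases remain.

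\begin{lemma}\label{le:simpleaff}
If $\Cl(N)\subseteq\cl{Aff}$, then $\SAT(\M)$ is polynomial.
\end{lemma}

\begin{proof}
Identify $N$ with $\mathbb Z_2$ and let $f$ be definable with values in $N$. Let two arguments range over exposed pairs and fix the others. These pairs are images of $N$, so the four values of $f$ are those of an affine function, and they sum to zero. A difference along any pair is the sum of the differences along the other two, so this holds for all pairs. Hence $f$ is a sum of unary functions.

Choose definable $h_1,h_2:\T\to N$ that together separate the truth-values. For any formula $\varphi$, the vector $(h_1(\varphi),h_2(\varphi))\in\mathbb Z_2^2$ is its value at $\bar0$ plus one contribution from each non-zero proposition. Among any three contributions, a non-empty subset sums to zero. So a satisfiable formula has a model with at most two non-zero propositions.
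\end{proof}

\begin{lemma}\label{le:simplemon}
If $\Cl(N)\subseteq\cl{Mon}$, then $\SAT(\M)$ is polynomial or NP-complete.
\end{lemma}

\begin{proof}
Order $N$ by $\mathsf f<\mathsf t$, and put $a\le a'$ if $h(a)\le h(a')$ for all definable $h:\T\to N$. This is a partial order extending that of $N$, and all definable functions preserve it. Exposed pairs are images of $N$, so they are comparable. Exchanging $\mathsf f$ and $\mathsf t$ reverses the order. We may thus assume that it is a chain, or consists of a least element $\bot$ below two incomparable values $p,q$.

\step{Case 1: $\bot<p,q$.} If $\bot\in D$, it suffices to test $\bar\bot$, because a formula with $\varphi(\bar\bot)\ne\bot$ is constant. Let $\bot\notin D$. The exposed pairs are $\{\bot,p\}$ and $\{\bot,q\}$. Since $p$ and $q$ are incomparable, Lemma~\ref{le:pairs} gives, for all $a,a'\in\{p,q\}$, a definable function $\tau_{a,a'}$ sending $a$ to $a'$ and the other values to $\bot$.

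By $\tau_{p,p}$ and $\tau_{q,q}$, the problems with designated sets $\{p\}$ and $\{q\}$ reduce to the one with $\{p,q\}$, which is their disjunction. So it suffices to treat $D=\{p\}$.

If every minimal model of every formula has at most one proposition different from $\bot$, the problem is polynomial. Otherwise, fixing all but two propositions of an offending model gives a definable $f$ and $a,a'\in\{p,q\}$ with $f(a,a')=p$ and $f(\bot,a')=f(a,\bot)=f(\bot,\bot)=\bot$. Then $f(\tau_{p,a}(x),\tau_{p,a'}(y))$ is a conjunction for $D$, and Lemma~\ref{le:conj} applies.

\step{Case 2: a chain $0<1<2$.} If $D\ne\{1\}$, it suffices to test $\bar0$ and $\bar2$. Let $D=\{1\}$. As in Case 1, the problem is polynomial unless some definable $f$ and $a,a'\ne0$ satisfy
\begin{equation}\label{eq:f}
f(a,a')=1,\qquad f(0,a')=f(a,0)=f(0,0)=0.
\end{equation}

$\bullet$ Suppose that $\{0,2\}$ is not exposed. If $\varphi$ is satisfiable and neither $\bar0$ nor $\bar2$ is a model, then $\varphi(\bar0)=0$ and $\varphi(\bar2)=2$. The function $y\mapsto\varphi(\bar y)$ must then be onto, so $\bar1$ is a model. The problem is polynomial.

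$\bullet$ Suppose that $\{0,1\}$ is not exposed. A unary definable function that fixes $0$ and takes the value $1$ is then onto, hence the identity. Given $f$ as in \eqref{eq:f}, it follows that $a=a'=1$, that $f(\cdot,1)$ and $f(1,\cdot)$ are the identity, and that $f(\cdot,0)$ and $f(0,\cdot)$ avoid $1$. Also $f(2,2)=2$. So $f$ is a conjunction for $D$. The case where $\{1,2\}$ is not exposed is dual.

$\bullet$ Suppose that all pairs are exposed. By Lemma~\ref{le:pairs}, a function as in \eqref{eq:f} yields $\wedge\in\Cl(N)$. By this and its dual we may assume $\Cl(N)=\cl{Mon}$. If every satisfiable formula has one of $\bar0,\bar1,\bar2$ as a model, we are done. Otherwise, up to duality, some $\varphi$ has a model $w$ while $\varphi(\bar0)=0$ and $\varphi(\bar1)=2$.

For $a\ne0$ let $u_a$ be definable with $u_a(\mathsf f)=0$ and $u_a(\mathsf t)=a$. In $\varphi$, replace each proposition $X$ by $u_{w(X)}(y)$ if $w(X)\ne0$, and by $u_2(z)$ otherwise. The resulting function has $g(\mathsf f,\mathsf f)=0$, $g(\mathsf t,\mathsf f)=1$ and $g(\mathsf t,\mathsf t)\ge\varphi(\bar1)=2$. For monotone formulas $\alpha,\alpha'$ simulated on $N$, we get $g(\alpha,\alpha\wedge\alpha')=1$ iff $\alpha\wedge\neg\alpha'$. So $\SAT(\M)$ is NP-complete.
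\end{proof}

\section{Logics with a Congruence}\label{sec:cong}

Now let $\{0,1\},\{2\}$ be a congruence. We call $0$ and $1$ \emph{classical}. Since $\M$ is reduced, exactly one classical value is designated; we name them so that $1\in D$ and $0\notin D$.

We use the bit $b(x)$ of Section~\ref{sec:Q}. The \emph{pattern} of a tuple is its vector of bits. Every definable $f$ induces a Boolean function $f^b$ on patterns, and these functions form a clone $\B$. Put $\V=\Cl(\{0,1\})$. If $f^b(\beta)=0$, then on the tuples with pattern $\beta$ the function $f$ acts as a member of $\V$ on its classical arguments. Both clones contain the constants.

\begin{definition}
For $c\in\{0,1\}$, the function $\kappa_c$ sends $0,1,2$ to $c,c,2$, and the \emph{retraction} $e_c$ sends $0,1,2$ to $0,1,c$. The logic is \emph{strict} if neither retraction is definable. If $\neg\in\B$, we fix a definable $\nu$ with $\nu^b=\neg$.
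\end{definition}

Three observations will be used repeatedly.
\begin{itemize}
\item[(K)] If $\neg\in\B$, then $\nu\circ\nu=\kappa_{\nu(2)}$.
\item[(L)] Suppose that $\beta\le\beta'$ or $\neg\in\B$. Then there is a tuple with entries among $0,2,y,\nu(y)$ whose pattern is $\beta$ for classical $y$ and $\beta'$ for $y=2$. The entry $\nu(y)$ is not needed if $\beta\le\beta'$.
\item[(S)] In a strict logic, a unary definable function that separates $0$ from $1$ fixes $2$. Otherwise its square is a retraction.
\end{itemize}

\begin{lemma}\label{le:strict}
If $\M$ is strict and $\wedge\in\V$, then there is a conjunction for $\{1\}$, and $\vee\in\B$.
\end{lemma}

\begin{proof}
Let $f$ restrict to $\wedge$. By (S), $f(2,1)=f(1,2)=f(2,2)=2$. So $f^b=\vee$, and $f$ is a conjunction for $\{1\}$.
\end{proof}

\subsection{Large Clones}

\begin{lemma}\label{le:large}
If $\V=\cl{All}$ or $\B\in\{\cl{Mon},\cl{All}\}$, then $\SAT(\M)$ is polynomial or NP-complete.
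\end{lemma}

\begin{proof}
If $\B=\cl{All}$, some $\kappa_c$ is definable by (K). Then $\{c,2\}$ is exposed and its clone is $\cl{All}$, so Lemma~\ref{le:reduced} applies. Let $\B\ne\cl{All}$. Then $\B$ is monotone or affine, and one can decide in polynomial time whether a formula can take the value $2$.

Let $\V=\cl{All}$. If $\{0,1\}$ is exposed, Lemma~\ref{le:reduced} applies. Otherwise $\M$ is strict. For $D=\{1\}$ use Lemmas~\ref{le:strict} and~\ref{le:conj}. For $D=\{1,2\}$ the problem is polynomial, because a formula that never takes the value $2$ is constant: otherwise, varying a single proposition would expose $\{0,1\}$.

It remains to treat $\B=\cl{Mon}$ with $\V$ monotone or affine. Take $g$ with $g^b=\vee$. If fixing one argument of $g$ classically gives a function that is constant on $\{0,1\}$, that function is some $\kappa_c$. If not, $g$ restricts to $\oplus$ or its negation, and $g(x,x)$ is some $\kappa_c$. Fix such a $c$.

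Suppose that some definable $f$ satisfies
\begin{equation}\label{eq:star}
f(c,c)\notin D,\qquad f(2,c)\in D,\qquad f(2,2)\notin D.
\end{equation}
Given monotone $\alpha,\alpha'$, build formulas with bits $\alpha$ and $\alpha\wedge\alpha'$, apply $\kappa_c$ to both, and then apply $f$. The result is designated iff $\alpha\wedge\neg\alpha'$, which gives NP-hardness. So assume that no such $f$ exists.

Since $\V$ is monotone or affine, one can search for a model with only classical values in polynomial time. The same is true for models with at most one classical value. So we may assume that some satisfiable $\varphi$ has no model of either kind.

Take any model of $\varphi$ with as few classical values as possible. It does not use the value $c$. Otherwise, putting one variable on its propositions of value $2$ and another on those of value $c$, and fixing the rest, would give \eqref{eq:star}. Now fix all propositions as in this model, except two classical ones. By minimality and the previous observation, the resulting $f$ satisfies $f(x,y)\in D$ iff $x=y=1-c$. If $c=1$, then $f$ restricts to $\neg(x\vee y)$, contradicting $\V\ne\cl{All}$. So $c=0$, and $f$ is a conjunction for $\{1\}$.

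By Lemma~\ref{le:conj}, the problem with designated set $\{1\}$ is polynomial or NP-complete. If $D=\{1,2\}$, then $f(\cdot,1)=e_0$, so that problem reduces to $\SAT(\M)$. Conversely, $\SAT(\M)$ is its disjunction with the polynomial test for the value $2$.
\end{proof}

\subsection{Solid Formulas}

From now on $\V\ne\cl{All}$ and $\B\in\{\cl I,\cl U,\cl{Aff},\cl{Or},\cl{And}\}$. Thus either $\B$ is monotone or $\neg\in\B$. The bit of each node is a constant, an affine form, a disjunction or a conjunction of the bits of propositions, and this expression can be computed in polynomial time.

A Schaefer operation \emph{commutes with $\B$} if it preserves the graph of every function in $\B$. At least one does. For a formula $\varphi$, let $\Psi_\varphi$ have one Boolean variable per node and, for each node with connective $\omega$, the constraint that its variable is $\omega^b$ of those of its children.

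\begin{definition}
A node is \emph{solid} if it never takes the value $2$. Solid-SAT is the restriction of $\SAT(\M)$ to formulas with a solid root.
\end{definition}

Call $c\in\{0,1\}$ \emph{usable} if $\B\ne\cl{Aff}$ or $\kappa_c$ is definable. By (K), some $c$ is usable.

\begin{lemma}\label{le:restrict}
Given a node $g$ and a usable $c$, one can list in polynomial time substitutions of formulas for propositions with the following properties. Each makes $g$ solid. Every interpretation with values in $\{c,2\}$ that makes $g$ classical is left unchanged by one of them.
\end{lemma}

\begin{proof}
The case of a constant bit is trivial. If the bit of $g$ is a disjunction, substitute $c$ for all its propositions. If it is a conjunction, substitute $c$ for one of them, in all possible ways. If it is a literal, substitute $c$ or $2$. Otherwise $\B=\cl{Aff}$. Solve $b(g)=0$ for the bit of one proposition $X$, and substitute $\kappa_c(\psi)$ for $X$, where $\psi$ is a formula in the other propositions whose bit is the solution.
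\end{proof}

\begin{lemma}\label{le:solid}
$\SAT(\M)$ is polynomial-time Turing reducible to Solid-SAT.
\end{lemma}

\begin{proof}
The value $2$ can be tested directly, so we need only decide whether $\varphi$ can take the value $1$. Once the bits of such an interpretation are fixed, $\varphi$ is a member of $\V$ in the classical propositions.

If $\V$ is affine, all but at most one of these propositions can be given any prescribed $c$. If $\V=\cl{Or}$, this also holds for both choices of $c$. If $\V$ is monotone, all of them can be given $c=1$. In each case, provided $c$ is usable, we try all choices for the exceptional proposition and its value, and apply Lemma~\ref{le:restrict} to the root.

This covers everything except the case where $\wedge\in\V$, $\B=\cl{Aff}$ and $\kappa_1$ is not definable. Then $\nu(2)=0$, and a retraction is definable by Lemma~\ref{le:strict}. As $e_0(x)=e_1(x)\wedge e_1(\nu(x))$, the retraction $e_0$ is definable in either case. The solid formula $e_0(\varphi)$ has value $1$ iff $\varphi$ does.
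\end{proof}

Both algorithms and hardness results for Solid-SAT thus transfer to $\SAT(\M)$. We go through the possibilities for $\V$.

\begin{lemma}\label{le:and}
If $\V\in\{\cl{And},\cl{Mon}\}$, then Solid-SAT is polynomial or NP-complete.
\end{lemma}

\begin{proof}
If a retraction $e$ is definable, then Solid-SAT is equivalent, via $\varphi\mapsto e(\varphi)$, to the problem with designated set $e^{-1}(1)$. This set has the conjunction $e(x)\wedge e(y)$. If $\M$ is strict, Lemma~\ref{le:strict} gives a conjunction for $\{1\}$ and $\B=\cl{Or}$. Lemma~\ref{le:restrict} with $c=1$ then produces at most one substitution, so the problem with designated set $\{1\}$ is many-one equivalent to Solid-SAT. In both cases Lemma~\ref{le:conj} applies.
\end{proof}

The remaining cases share a source of hardness.

\begin{definition}
A \emph{selector} is a definable function $\mu(s_1,s_2,\vec y)$, together with disjoint non-empty sets $R_1,R_2$ of patterns, with the following property. For classical $s_1,s_2$, its value is $s_i$ if the pattern of $\vec y$ is in $R_i$, and $0$ if it is in neither.
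\end{definition}

\begin{lemma}\label{le:sel}
If there is a selector, then Solid-SAT is NP-complete.
\end{lemma}

\begin{proof}
Given a 3-CNF, take a tuple $\vec y_z$ of propositions for each variable $z$. Put $[z;s,s']=\mu(s,s',\vec y_z)$ and $[\neg z;s,s']=\mu(s',s,\vec y_z)$. Start with $\varphi=1$. For each clause $l_1\vee l_2\vee l_3$, replace $\varphi$ by $[l_1;\varphi,[l_2;\varphi,[l_3;\varphi,0]]]$, sharing the node $\varphi$. The result is solid and has linear size. If it has value $1$, then making $z$ true iff the pattern of $\vec y_z$ is in $R_1$ satisfies every clause. Conversely, a satisfying assignment gives a model by choosing patterns in $R_1$ and $R_2$.
\end{proof}

For the rest of this section we assume that there is no selector. Let $k\ge1$ bound the arities of the connectives.

\subsection{Affine and Disjunctive Connectives}

\begin{lemma}\label{le:aff}
If $\V=\cl{Aff}$, then Solid-SAT is polynomial.
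\end{lemma}

\begin{proof}
Let $f$ be definable. For each pattern $\beta$ with $f^b(\beta)=0$ and $\beta_i=0$, the $i$-th argument has a coefficient in $\mathbb Z_2$. We claim that it does not depend on $\beta$.

Suppose it differs at $\beta$ and $\beta'$. If $\B$ is monotone, we may take $\beta$ to be the zero pattern. Apply (L), putting $s$ in position $i$, to get $h(s,y)$. For classical $s$, the function $g(s,y)=h(s,y)\oplus h(0,y)$ is $s\cdot b(y)$ or $s\cdot(1\oplus b(y))$. Then $g(s_1,y)\oplus s_2\oplus g(s_2,y)$ is a selector, a contradiction.

Let $e$ be a definable retraction if there is one, and let $e=e_0$ otherwise. By the claim, each connective $\omega$ has constants $\alpha_i$ and a Boolean function $\gamma$ with
\begin{equation}\label{eq:lin}
e(\omega(x_1,\dots,x_j))=\bigoplus_i\alpha_i\,e(x_i)\ \oplus\ \gamma\bigl(b(x_1),\dots,b(x_j)\bigr).
\end{equation}
If $e$ is definable, we apply the claim to $e\circ\omega$, and \eqref{eq:lin} holds for all arguments. If $\M$ is strict, we apply it to $\omega$, and \eqref{eq:lin} holds whenever $\omega(\vec x)$ is classical.

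Consider the strict case further, and let $f$ restrict to $\oplus$. By (S), $f(2,0)=f(0,2)=2$. If $f^b=\oplus$, then some $\kappa_c$ is definable and $f(x,\kappa_c(x))$ violates (S). So $f^b=\vee$ and $\B=\cl{Or}$. It follows that if $\omega(\vec x)$ is classical and $\alpha_i=1$, then $x_i$ is classical. Indeed, if $x_i=2$, then $\omega$ stays classical when $x_i$ is made classical, and varying $x_i$ violates (S).

In both cases we can therefore unfold \eqref{eq:lin} from the solid root, along the arguments with $\alpha_i=1$. Counting paths modulo $2$ gives, in polynomial time, $\varphi=\bigoplus_Xc_X\,e(X)\oplus F$. Here $X$ ranges over the propositions and $F$ has degree at most $k$ in the bits of the nodes. If some $c_X$ is $1$, then switching $X$ between $0$ and $1$ changes $\varphi$, so $\varphi$ is satisfiable. Otherwise apply Lemma~\ref{le:poly} to $\Psi_\varphi$ and $F$.
\end{proof}

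\begin{lemma}\label{le:or}
If $\V=\cl{Or}$, then Solid-SAT is polynomial.
\end{lemma}

\begin{proof}
For $d\in\{0,1\}$, a \emph{$d$-switch} is a definable $h(s,y)$ that, for classical $s$, equals $s$ if $b(y)=d$ and $0$ otherwise. A $0$-switch and a $1$-switch, joined by $\vee$, form a selector. So one kind is missing. If $\neg\in\B$, both are missing.

Since $\V$ is monotone, we consider only interpretations with values in $\{1,2\}$. Let $\kappa=\kappa_0$ if this function is definable, and let $\kappa$ be the identity otherwise. In the latter case $\nu(2)=1$ by (K), if $\nu$ exists. The \emph{floor} of a node is $0$ if it is solid and $\kappa(1)$ if not.

A classical value of a node is never below its floor. Otherwise $\kappa_0$ is not definable, and some node has value $0$ under $w$ and $2$ under $w'$; if $\B$ is monotone we take $w'=\bar2$. Replacing each proposition by $1$, $2$, $y$ or $\nu(y)$ gives a unary $p$ with $p(1)=0$ and $p(2)=2$. By monotonicity $p(0)=0$, so $p=\kappa_0$, a contradiction.

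Call a node \emph{forced} if it is a classical proposition, or if its connective yields $1$ when every classical child is replaced by its floor. This depends only on the bits of the node and of its children. A forced node has value $1$. Suppose a node has value $1$ but is not forced. At the current pattern its connective is then a disjunction of arguments of floor $0$, one of which has value $1$. Following such arguments from the root, under a model $w$, gives a path ending at a forced node $g$.

Let $w'\ne w$ give $g$ and its children the same bits as $w$ does. If $\B$ is monotone, assume also that $w'$ is comparable with $w$. Put $(y_w,y_{w'})=(2,1)$ if $w'\le w$, and $(y_w,y_{w'})=(1,2)$ otherwise. We show that if $\varphi(w')=0$, then there is a $b(y_w)$-switch.

Compose the connectives along the path, with $s$ in place of $g$. Replace each argument off the path by a function of $y$ which, at $y_w$ and at $y_{w'}$, equals $2$ if that child has value $2$ under $w$, respectively $w'$, and equals the floor of the child otherwise. A constant, $\kappa(y)$ or $\kappa(\nu(y))$ serves, and the last is not needed if $\B$ is monotone. Call the result $h(s,y)$.

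By the choice of the path, $h(s,y_w)=s$ for classical $s$. At $y_{w'}$, all bits along the path are those under $w'$. All classical arguments are at most their values under $w'$, since $g$ is still forced. Thus $h(s,y_{w'})\le\varphi(w')=0$. Finally $h(0,1)=0$, so the restriction of $h$ to classical arguments, a member of $\cl{Or}$, does not depend on $y$. Hence $h$ is a $b(y_w)$-switch.

The algorithm considers every node $g$ and every prescription of the bits of $g$ and its children. If $\neg\in\B$, it tests any one interpretation realizing the prescription, found by Gaussian elimination. If $\B$ is monotone, it tests all minimal and all maximal ones. These can be listed in polynomial time. For $\B\subseteq\cl{Or}$ there is at most one maximal interpretation, and a minimal one has at most $k+1$ values $2$; the case $\cl{And}$ is dual. Because a switch is missing, some tested interpretation is a model whenever $\varphi$ is satisfiable.
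\end{proof}

\subsection{Unary Connectives: the Intermediate Case}

\begin{lemma}\label{le:unary}
If $\V\subseteq\cl U$, then Solid-SAT is polynomial, or NP-complete, or LIS-hard and solvable in time $n^{O(\log n)}$.
\end{lemma}

\begin{proof}
At a pattern where its value is classical, a connective is either constant, or equal to one classical argument or its negation. We say that it \emph{stops}, or \emph{passes} that argument. Following passed arguments from the solid root gives the \emph{trace} of an interpretation. It depends only on the bits, and it ends at a proposition or at a node that stops. The value of the formula is the value at the end plus the number of negations on the way, modulo $2$.

\step{Step 1: Good models.} A \emph{pairing} is a definable $p(s,y)$ that, for classical $s$, equals $s$ if $y$ is classical and $2$ if $y=2$. A node is \emph{pluggable} if it is solid or if a pairing exists. A model is \emph{good} if its trace consists of pluggable nodes and ends at a node that stops. It suffices to give an algorithm that answers
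\begin{center}
``yes'' if $\varphi$ has a good model, and ``no'' if $\varphi$ is unsatisfiable.
\end{center}

To see this, take any model. If its trace ends at a proposition, substitute the value of that proposition for it; there are only linearly many choices to try. Now the trace stops, and being a model with this trace depends only on the bits. If a pairing exists, the model is good.

Suppose there is no pairing. If $\omega$ passes argument $i$ at a pattern $\beta$, then $\omega^b(\beta')=0$ for all $\beta'$ with $\beta'_i=0$. Otherwise apply (L), after replacing $\beta'$ by $\beta\vee\beta'$ if $\B$ is monotone. This gives $h(s,y)$ that equals $s$ or $\neg s$ for classical $y$ and $2$ for $y=2$, and $h(h(s,0),y)$ is a pairing. Consequently, if the last node of a trace is solid, so are all its nodes. Trying all nodes, and all substitutions from Lemma~\ref{le:restrict}, therefore produces a formula with a good model. Substitutions preserve unsatisfiability.

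\step{Step 2: Regions.} Let $\R$ be the set of Boolean relations $R$ for which some definable $g(s,\vec y)$, on classical $s$, equals $s$ if the pattern of $\vec y$ is in $R$ and $0$ otherwise. The set $\R$ is closed under substituting functions of $\B$ for arguments. Nesting these functions in the argument $s$, starting from $1$, expresses any conjunction of constraints from $\R$. By Theorem~\ref{th:schaefer}, Solid-SAT is NP-complete unless some Schaefer operation preserves $\R$. We assume that one does.

For a path $\pi$ from the root, given as a sequence of argument positions, the \emph{region} $R_\pi$ is the set of bit vectors whose trace begins with $\pi$. If $\varphi$ is unsatisfiable, the following hold.
\begin{enumerate}
\item[(a)] If $\pi$ ends at a pluggable node, then $R_\pi\in\R$.
\item[(b)] A path has at most one extension by one step that ends at a pluggable node and has a non-empty region.
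\end{enumerate}

For (a), note that $\varphi$ is constantly $0$. Make private copies of the nodes along $\pi$. Replace the last one, $u$, by a new classical argument $s$ if $u$ is solid, and by $p(s,u)$ otherwise. No bit changes. The resulting function $g(s,\vec y)$ is $0$ outside $R_\pi$. On $R_\pi$ it is $s$ or $\neg s$, according to the pattern of $\vec y$. Hence $g(g(s,\vec y),\vec y)$ witnesses $R_\pi\in\R$.

For (b), do the same with two such extensions at once. This gives $g(s_1,s_2,\vec y)$, and with $g'=g(s_1,s_2,\vec y)$ the function $g(g',g',\vec y)$ is a selector, which we excluded.

\step{Step 3: The walk.} The algorithm walks down from the root, keeping a description of the region $R$ of its current path. At a proposition it answers ``no''. At any other node $u$ it proceeds as follows.
\begin{enumerate}
\item[(i)] If some vector in $R$ makes $u$ stop and gives $\varphi$ the value $1$, it answers ``yes''.
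\item[(ii)] It finds the pluggable arguments of $u$ that are passed for some vector in $R$. If there is none it answers ``no'', and if there are several it answers ``yes''.
\item[(iii)] Otherwise it tries to describe the region $R'$ of the extended path. The attempt will succeed whenever $R'\in\R$. If it fails, the algorithm answers ``yes''. If it succeeds, the walk continues.
\end{enumerate}
By (a) and (b), an unsatisfiable formula is never answered ``yes''. If there is a good model, the walk follows its trace until it answers ``yes''. Test (i) asks whether $F=1$ somewhere on $R$, for a polynomial $F$ of degree at most $2k$ in the bits of the nodes. Indeed, whether a node stops, with which value, and whether it negates are functions of the bits of its children. It remains to implement the walk.

\step{Step 4: A commuting operation.} Suppose some Schaefer operation $\sigma$ preserves $\R$ and commutes with $\B$. We describe $R$ by $\Psi_\varphi$ together with $\sigma$-closed constraints on the children of the visited nodes. Lemma~\ref{le:poly} performs (i) and (ii). It also computes the set $C$ of patterns that the children of $u$ take on $R'$. If $R'\in\R$, then $C$ is $\sigma$-closed, because $\sigma$ commutes with $\B$. In (iii) we check this closure and add $C$ as a constraint. The walk is polynomial.

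This covers $\B=\cl I$. It covers $\B=\cl U$: majority and $x\oplus y\oplus z$ commute with $\neg$, and if one of $\wedge,\vee$ preserves $\R$, then by negating arguments both do, and so does majority. It also covers $\B=\cl{Aff}$. There, any relation of $\R$ that is neither empty nor full yields a singleton by fixing arguments, and then an equation $x\oplus y\oplus z=d$. The only Schaefer operation preserving this equation is $x\oplus y\oplus z$.

\step{Step 5: The remaining case.} Up to complementing all bits, which affects nothing below, we are left with $\B=\cl{Or}$ and $\R$ not preserved by $\vee$.

Every relation of $\R$ is then downward closed. Otherwise fixing arguments yields the relation $\{1\}$, and hence the clause $x\vee y\vee z$, which no Schaefer operation other than $\vee$ preserves. Moreover some relation of $\R$ contains two vectors but not their join, and we may take their supports disjoint. Identifying and fixing arguments shows that $\neg x\vee\neg y$ is in $\R$. So $\M$ defines the connective $\guard$ on classical first arguments.

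We describe $R$ by a negative $k$-CNF in the bits of the propositions. Below every vector $x$ there is a vector $x^\circ$, with at most $k$ ones, that gives the children of $u$ the same pattern. Every vector between the two does so too. Thus (ii) can be tested on vectors with at most $k$ ones.

For (iii), let $Z$ be the set of vectors in $R\setminus R'$ with at most $k$ ones. Every $x\in R\setminus R'$ lies above $x^\circ\in Z$. If no vector of $R'$ lies above a member of $Z$, we describe $R'$ by adding one negative clause for each member of $Z$. If some $x\in R'$ lies above $z\in Z$, then $R'$ is not downward closed, so $R'\notin\R$. In that case $x^\circ\vee z\in R'$ is another such vector, and it has at most $2k$ ones. So (iii) is polynomial.

The bit of a node is $1\oplus H$ for a negative $1$-CNF $H$. Hence the product of $F$ with the description of $R$ is a parity of polynomially many negative $k$-CNFs. By Lemma~\ref{le:small}, test (i) takes time $n^{O(\log n)}$, and so does the whole algorithm.

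Finally we distinguish two possibilities. Suppose some definable $h$ satisfies $h(s,y)=s\oplus b(y)$ for classical $s$. Then $\M$ has a flip, a guard and a function inducing $\vee$ on bits. The reduction of Theorem~\ref{th:Q}, started from the constant $0$, shows that Solid-SAT is LIS-hard.

Suppose there is no such $h$. Then the number of negations along the current path has the same parity for all $x\in R$. Otherwise this parity differs at the zero vector, which lies in $R$, and at some $x\in R$. Compose the connectives along the path, applying (L) to the arguments off the path. We get $h(s,y)=s\oplus b(y)\oplus d$ for a constant $d$, and then $h(h(s,y),0)=s\oplus b(y)$, a contradiction. So test (i) depends only on the pattern of the children of $u$, and vectors with at most $k$ ones suffice. Solid-SAT is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{le:reduced} we may assume that $\M$ is reduced. Section~\ref{sec:simple} treats logics without a congruence. With a congruence, either Lemma~\ref{le:large} applies or Lemma~\ref{le:solid} leaves us with Solid-SAT. Lemmas~\ref{le:and} to~\ref{le:unary} then cover all remaining clones $\V$ of Theorem~\ref{th:post}.
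\end{proof}

\begin{example}\label{ex:three}
All three cases occur. The logic $\Q$ is in the second. Without $\flip$, the proof of Theorem~\ref{th:Q} shows that a satisfiable formula has a model with at most one non-zero proposition, so the problem is polynomial. If instead we add the connective $v(s)\oplus v(s')$ to $\Q$, then $\guard(s_1,y,y)\oplus s_2\oplus\guard(s_2,y,y)$ is a selector, and the problem is NP-complete. \qed
\end{example}

\section{Related Work}\label{sec:related}

{\bf Non-clausal classes.} The class of Imaz \cite{Imaz} is defined by a grammar over regular literals, and its truth-value set may be infinite. We classify classes defined by a set of connectives, so our result does not contain his. The guards of $\Q$ are regular Horn clauses $X_{\le1}\vee Y_{\le1}$. Theorem~\ref{th:Q} shows what happens when such clauses are combined with one parity of positive clauses.

\medskip\noindent
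{\bf Two values.} The dichotomy is due to Lewis \cite{Lewis} for trees and to Reith and Wagner \cite{RW} for circuits. It does not require constants.

\medskip\noindent
{\bf Many-valued circuits.} Idziak and Krzaczkowski \cite{IK} classified circuit satisfiability in congruence modular varieties, up to quotients and a gap for nilpotent algebras. We need no modularity, but treat only three values and one output.

The closest earlier intermediate examples are those of Idziak, Kawa\l ek and Krzaczkowski \cite{IKK}. They have at least twelve elements and use alternating primes. Their quasi-polynomial upper bounds depend on an unproved lower bound for modular circuits. Those examples, like ours, rest on conjunctions that are expressible only at superpolynomial cost. In $\Q$ a single prime suffices, and the upper bound is unconditional.

\medskip\noindent
{\bf Techniques.} The study of exposed pairs follows tame congruence theory \cite{HM}, from which we need only P\'alfy's theorem. The monomial count in Lemma~\ref{le:small} is in the spirit of switching lemmas \cite{Hastad}. The encoding in Lemma~\ref{le:conj} is H\"ahnle's sets-as-signs translation \cite{Hahnle}. Related results on succinctly presented constraints are in \cite{BGKW,Kal}. Lemma~\ref{le:poly} is a variant over $\mathbb Z_2$ of ideal membership for Boolean constraints \cite{Mastrolilli}.

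We state hardness as reductions and do not use the Exponential Time Hypothesis. Our assumption on 3-SAT is implied by the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}; see \cite{Brunner} for a recent discussion of such hypotheses.

\section{Future Work}\label{sec:future}

{\bf (1) Trees.} Our algorithms apply to trees, but several hardness proofs share subformulas, as in Lemma~\ref{le:sel}. A classification for trees remains open. It would have to determine the complexity of satisfiability for a parity of arbitrary Horn formulas.

\medskip\noindent
{\bf (2) Constants and more values.} The trichotomy uses constants throughout, and it is proved only for three values. We do not know whether it holds without constants, or for four values.

\medskip\noindent
{\bf (3) The intermediate case.} We have not shown that all problems in this case are polynomial-time equivalent to one another, or to LIS.

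\section{Conclusion}\label{sec:concl}

Firstly, we have defined a three-valued logic whose satisfiability problem is LIS-hard and solvable in time $n^{O(\log n)}$, for trees and for DAGs. Secondly, we have proved that for DAGs every three-valued logic with constants is of this kind, polynomial, or NP-complete. Thirdly, unless 3-SAT is solvable in time $2^{O(\sqrt m)}$, the three kinds are distinct, and Lewis's dichotomy ends at two truth-values.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pr:lis}]
Take a 3-CNF with $m\ge2$ clauses and put $\ell=\lceil\sqrt m\,\rceil$. Repeating clauses if necessary, split it into $\ell$ groups of $\ell$ clauses. Let $V_j$ consist of the $3^\ell$ ways to choose one literal from each clause of group $j$. Join two vertices if their literals together contain a complementary pair.

An independent set meets every class iff the formula is satisfiable. The graph has $\ell\,3^\ell=2^{O(\sqrt m)}$ vertices and is an LIS instance. This proves (ii), and (i) when $\Pi$ is polynomial. If $\Pi$ is NP-hard, then 3-SAT is solvable in time $m^{O(\log m)}$, which is within the stated bound.
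\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:conj}]
Let $\Gamma$ consist of the relations $f^{-1}(D)$ for definable $f$, and fix a prime $p>|\T|$. Suppose that no $p$-ary cyclic operation preserves $\Gamma$. There are finitely many such operations, so the same is true of a finite subset of $\Gamma$. Its CSP is NP-complete by Theorem~\ref{th:csp}, and the conjunction reduces it to $\SAT(\M)$.

Otherwise let $\sigma$ be a $p$-ary cyclic operation preserving $\Gamma$. On non-empty subsets of $\T$ define
\[
\hat\sigma(S_1,\dots,S_p)=\bigl\{f(\sigma(w_1,\dots,w_p)) : f\text{ definable},\ f(w_j)\in S_j\text{ for all }j\bigr\},
\]
where the $w_j$ are argument tuples for $f$. This set is non-empty, as $f$ may be the identity, and $\hat\sigma$ is cyclic. Since $\sigma$ preserves $\Gamma$, the operation $\hat\sigma$ preserves the unary relation $S\subseteq D$.

For each connective $\omega$ of arity $k$, it also preserves the relation $\omega(S^1\times\dots\times S^k)\subseteq S$. Indeed, take $p$ tuples $(S^1_j,\dots,S^k_j,S_j)$ in this relation. Let $a_i\in\hat\sigma(S^i_1,\dots,S^i_p)$ be witnessed by $f_i$. Then $\omega(f_1,\dots,f_k)$, with the $f_i$ on disjoint variables, witnesses $\omega(a_1,\dots,a_k)\in\hat\sigma(S_1,\dots,S_p)$.

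By Theorem~\ref{th:csp}, the CSP of these finitely many relations is polynomial. Given a formula, take one set variable per node, impose the relation of $\omega$ at each node with connective $\omega$, and impose $S\subseteq D$ at the root. A model gives a solution by singletons. Conversely, from a solution choose any element of the set of each proposition. By induction every node has its value in its set, so this is a model.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:poly}]
Suppose the constraints are closed under $\wedge$. A monomial either vanishes on all solutions, or there is a least solution $a$ on which it equals $1$. We can compute $a$ by Theorem~\ref{th:schaefer}. On solutions, the monomial is then the indicator of $x\ge a$. Cancel equal indicators in pairs. If none remains, $F$ vanishes on all solutions. Otherwise $F(a)=1$ for any minimal remaining $a$.

For $\vee$, complement all variables; $F$ keeps its degree. For majority, find a solution if there is one, and complement variables so that it becomes the zero vector. The constraints are then closed under $\mathrm{maj}(x,y,0)=x\wedge y$. For $x\oplus y\oplus z$, parametrize the solutions by Gaussian elimination and substitute into $F$. The result has bounded degree, and it takes the value $1$ iff its multilinear form is non-zero.
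\end{proof}

\end{document}
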